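# Consistent Pattern Learning by Checking Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephan, Yoshinaka and Zeugmann proved that the non-erasing pattern languages have a consistent polynomial-time learner if and only if $W[1]$ is non-uniformly fixed-parameter tractable. This note gives a simpler proof. For the lower bound, a graph is written directly over two letters as a repeated list of its edges. For the upper bound, the learner computes one pattern and conjectures it whenever a universal search finds substitutions for all the data. No special hypothesis space is needed, and the learner is even class-preserving. Short proofs of the two companion theorems on conservative learners are included.

## 1 Introduction

The pattern languages of Angluin [1] are a standard example in learning from positive data. Let $\Sigma\supseteq\{0,1\}$ be a finite alphabet or the set of natural numbers, written in binary. A *pattern* $\pi$ is a non-empty string of *constants* from $\Sigma$ and *variables*. A *substitution* assigns a non-empty word over $\Sigma$ to each variable, and $L(\pi)$ consists of the images of $\pi$ under all substitutions.

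The learning model is due to Gold [10]. A *text* for $L$ is an infinite sequence listing exactly the words of $L$, with repetitions and pauses allowed. A *learner* $M$ maps each finite sequence $\sigma$ to an index $M(\sigma)$ in a *hypothesis space* $\{H_i:i\in I\}$. It *learns* $L$ if, along every text for $L$, its output eventually stays at one index of $L$. It is *polynomial-time* if its running time is polynomial in the total size of $\sigma$. Write $\mathit{range}(\sigma)$ for the set of words in $\sigma$ and $\diamond$ for concatenation of sequences. A learner for the pattern languages is

- *consistent* if always $\mathit{range}(\sigma)\subseteq H_{M(\sigma)}$, where a no-conjecture symbol is allowed if no hypothesis contains the data;
- *conservative* if $\mathit{range}(\sigma\diamond\sigma')\subseteq H_{M(\sigma)}$ implies $M(\sigma\diamond\sigma')=M(\sigma)$;
- *class-preserving* if every $H_i$ is a pattern language.

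Angluin [1] learned the pattern languages consistently, but her method has to solve an *NP*-hard problem. Lange and Wiehagen [11] achieved polynomial time with an inconsistent learner. The main theorem of Stephan, Yoshinaka and Zeugmann [15, Theorem 3] says that consistency and polynomial time can be combined exactly when $W[1]\subseteq\mathit{FPT}^n$. We keep their plan, which is to show that pattern membership is equivalent to *CLIQUE* and to test membership with a locking sequence. The two principal constructions are replaced.

- **The coding of graphs.** The reduction in [15] uses a vertex list and a sorted edge list over five letters, followed by a recoding into binary. Further reductions appear in [8, 13], and the one in [13] has an edge list for each pair of clique vertices. The shortest known to us, by Bulteau, Fellows, Komusiewicz and Rosamond [3, Theorem 5], has a single sorted edge list, but its alphabet grows with the graph. Ours is binary from the start and needs neither a vertex list nor a sorted edge list.
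- **The learner.** The learner in [15] works in a numbering of polynomial-time sets. It searches through pairs of an index and a pattern, comparing their languages on all words of logarithmic length, in order to identify a fast decision procedure for the target. We drop the numbering and the comparisons. Consistency concerns only members of the conjectured language, and a member is certified by a substitution. Since a substitution can be checked wherever it comes from, the learner never needs to know which program is correct.

The second point is an application of Levin's universal search [12]. Postponing a conjecture until enough time is available is also a known device; see Case and Kötzing [4]. Our learner outputs ordinary patterns, so the conclusion is somewhat stronger than that in [15].

The proof of the main theorem consists of Theorem 1, Lemma 2 and Theorem 3. Theorems 4 and 5 recover the results of [15] on conservative learners. The theorems are numbered as in that paper.

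## 2 The Complexity of Membership in Pattern Languages

We use the framework of Downey and Fellows [5]. A parameterized problem is in *FPT* if one algorithm decides the instances of size $n$ and parameter $k$ in time polynomial in $f(k)+n$, for a recursive $f$. It is in $\mathit{FPT}^n$ if there is a $c$ such that, for each $k$, some algorithm decides the instances with parameter $k$ in time $O(n^c)$. (In [15] this class is defined by non-uniform reducibility to a set in *FPT*. The definitions agree: a reduction can be composed with a decision procedure, and conversely a reduction may solve the instance itself.)

*CLIQUE* asks whether a simple graph has a clique of size $k$, the parameter. The class $W[1]$ consists of the problems having a strongly uniform fixed-parameter many-one reduction to *CLIQUE*. Any polynomial-time reduction whose new parameter is a recursive function of the old one is of this kind. Each of *FPT* and $\mathit{FPT}^n$ contains $W[1]$ iff it contains *CLIQUE*.

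The problem *PMO* asks whether $w\in L(\pi)$, with the number of occurrences of variables in $\pi$ as the parameter.

**Theorem 1.** *PMO is $W[1]$-complete. More precisely, the following can be computed in polynomial time.*

(a) *From a graph $G$ and $k\ge2$ in unary: a word $w_{G,k}$ and a pattern $\pi_k$, the latter depending only on $k$, such that $G$ has a $k$-clique iff $w_{G,k}\in L(\pi_k)$.*

(b) *From a word $w$ and a pattern $\pi$ with $k\ge1$ occurrences of variables: a graph that has a $k$-clique iff $w\in L(\pi)$. A substitution mapping $\pi$ to $w$ can be read off from any such clique.*

*Proof.* The excluded values of $k$ give trivial instances, so it suffices to prove (a) and (b).

(a) Let the vertices of $G$ be $1,\dots,n$. The *block* of an edge $\{u,v\}$ with $u<v$ is $1\,0^u\,1\,0^v\,1$. Let $B$ be the concatenation of all blocks, in any order, and put

$$w_{G,k}=B^{k^2}\,11\,0^{kn+1},\qquad \pi_k=*\prod_{1\le i<j\le k}\bigl(1\,x_i\,1\,x_j\,1\,*\bigr)\ 111\ x_1\cdots x_k\,*,$$

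where each $*$ is a new variable. If $G$ has no edge, then $111$ does not occur in $w_{G,k}$ and both sides of the equivalence are false. Otherwise $111$ occurs exactly once, just before the final run of zeros.

Suppose that a substitution maps $\pi_k$ to $w_{G,k}$. Only zeros follow $111$, so each $x_i$ has a value $0^{v_i}$ with $v_i\ge1$. Hence $1\,0^{v_i}\,1\,0^{v_j}\,1$ occurs in $w_{G,k}$ for all $i<j$. A $1$ between two zeros is the middle $1$ of a block, so this word is a block. Thus $v_1,\dots,v_k$ form a $k$-clique.

Conversely, given a clique $v_1<\dots<v_k$, substitute $0^{v_i}$ for $x_i$. Match the $r$-th of the factors $1x_i1x_j1$ with its block in the $2r$-th copy of $B$, and match $111x_1\cdots x_k$ at the occurrence of $111$. As $2r<k^2$ and $v_1+\dots+v_k\le kn$, a non-empty gap is left for every $*$.

(b) This is essentially the graph of [15]. Write $\pi=c_0y_1c_1\cdots y_kc_k$, with words $c_i\in\Sigma^*$ and not necessarily distinct variables $y_i$. The vertices are the triples $(i,p,u)$ such that $1\le i\le k$, the word $u$ is non-empty and $puc_i$ is a prefix of $w$. We also require $p=c_0$ if $i=1$, and $puc_i=w$ if $i=k$. There are at most $k|w|^2$ vertices. For $i<j$, join $(i,p,u)$ and $(j,p',u')$ iff

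$$(j=i+1\ \Rightarrow\ p'=puc_i)\quad\text{and}\quad(y_i=y_j\ \Rightarrow\ u=u').$$

A $k$-clique has one vertex $(i,p_i,u_i)$ for each $i$. The first condition gives $w=c_0u_1c_1\cdots u_kc_k$, and the second makes $y_i\mapsto u_i$ a substitution. Conversely, a substitution $y_i\mapsto u_i$ producing $w$ gives the clique with $p_i=c_0u_1c_1\cdots u_{i-1}c_{i-1}$. $\square$

## 3 Learning Theory

From now on, patterns that differ only by a renaming of variables are identified. A learner writes them with the variables numbered in order of first occurrence.

We use the method of Lange and Wiehagen [11], in the form of Plotkin's least general generalization [14]. Given a finite non-empty set $S\subseteq\Sigma^+$, write its shortest words as the rows of a matrix. Replace each constant column by its letter. Replace the other columns by variables, using the same variable exactly for equal columns. This gives a pattern $\rho(S)$ in polynomial time.

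Let $T(\pi)$ be the finite set of words obtained from $\pi$ by giving each variable the value $0$ or $1$.

**Lemma 2.** *If $S$ is finite and $T(\pi)\subseteq S\subseteq L(\pi)$, then $\rho(S)=\pi$.*

*Proof.* The shortest words of $S$ have length $|\pi|$, so they arise by substituting single letters. Hence each constant of $\pi$ fills its column, and all occurrences of a variable have the same column. The rows from $T(\pi)$ make the column of each variable non-constant and different from that of any other variable. $\square$

We can now prove the main theorem.

**Theorem 3.** *The pattern languages can be learned consistently in polynomial time iff $W[1]\subseteq\mathit{FPT}^n$. In that case the learner can use patterns as its hypotheses.*

*Proof.* Let $M$ be a consistent polynomial-time learner, fix $k\ge2$ and put $L=L(\pi_k)$. Following Blum and Blum [2], there is a sequence $\sigma_k$ over $L$ such that $M(\sigma_k)$ is an index of $L$ and appending a word of $L$ never changes it. Otherwise, list the words of $L$ and, after each one at which the hypothesis is correct, insert a word of $L$ that changes it. On the resulting text $M$ would be wrong or change its mind infinitely often.

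By consistency, appending a non-empty word outside $L$ to $\sigma_k$ does change the hypothesis. Theorem 1(a) therefore gives

$$G\text{ has a }k\text{-clique}\iff M(\sigma_k\diamond w_{G,k})=M(\sigma_k).\tag{1}$$

For fixed $k$ this test takes polynomial time, with an exponent independent of $k$. So $W[1]\subseteq\mathit{FPT}^n$.

Conversely, assume $W[1]\subseteq\mathit{FPT}^n$. A test for $k$-cliques also finds one: go through the vertices and delete each whose removal leaves a $k$-clique. By Theorem 1(b) there is thus a constant $d$ with the following property. For each pattern $\pi$ there is a program $P_\pi$ which, given $w\in L(\pi)$ of size at most $N$, finds a substitution mapping $\pi$ to $w$ in $O(N^d)$ steps. The implied constant may depend on $\pi$.

Fix a standard enumeration of all programs. Let $\sigma$ have size $N$ and range $S$. The learner outputs the one-variable pattern $x$ if $S$ is empty, and makes no conjecture if $S$ contains the empty word. Otherwise it does the following.

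> Run each of the first $N$ programs for $N^{d+1}$ steps on each $w\in S$. If for every $w\in S$ one of the outputs is a substitution mapping $\rho(S)$ to $w$, conjecture $\rho(S)$. If not, conjecture $x$.

This takes polynomial time. It is consistent because the substitutions are checked and $L(x)=\Sigma^+$. On a text for $L(\pi)$, Lemma 2 gives $\rho(S)=\pi$ from some point on. For all large $N$, the program $P_\pi$ is among those run and finishes on every $w\in S$. From then on the learner always outputs $\pi$. $\square$

The two results on conservative learners come from asking how hard it is to find $\sigma_k$. For a consistent and conservative $M$, equivalence (1) holds for *every* sequence $\sigma_k$ on which $M$ outputs an index of $L(\pi_k)$. In the next theorem such a sequence is computable. Its proof follows [15], with a clock that depends only on the set of data.

**Theorem 4.** *The inclusion $W[1]\subseteq\mathit{FPT}$ holds iff the pattern languages can be learned consistently and conservatively in polynomial time, in a hypothesis space for which $H_i=L(\pi)$ is decidable from $i$ and $\pi$.*

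*Proof.* Given such a learner, search through the sequences over $L(\pi_k)$ for one on which it outputs an index of $L(\pi_k)$. The search ends, and its duration is a recursive function of $k$. So (1) puts *CLIQUE* in *FPT*.

Conversely, assume $W[1]\subseteq\mathit{FPT}$. By Theorem 1, *PMO* is decidable in time polynomial in $f(k)+n$ for a recursive $f$. Take patterns and finite sets as hypotheses. If $L(\pi)=L(\tau)$, then $\pi=\rho(T(\pi)\cup T(\tau))=\tau$ by Lemma 2. A finite set $S$ equals $L(\pi)$ iff $\pi$ has no variables and $S=\{\pi\}$. So the decidability requirement holds.

On data with range $S$, conjecture $\tau=\rho(S)$ if it is defined and passes the following tests in turn, where $k$ counts the occurrences of variables in $\tau$:

- $T(\tau)\subseteq S$;
- a fixed program for $f$ writes $f(k)$ in unary within $|S|$ steps;
- $S\subseteq L(\tau)$.

Otherwise conjecture $S$. This learner is consistent. It runs in polynomial time, since the first test needs to list at most $|S|+1$ words and the second bounds the cost of the third.

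A conjecture $S$ changes only when a new word appears. A conjecture $\tau$ persists while the data stay in $L(\tau)$, because $\rho(S)$ remains $\tau$ by Lemma 2 and all three tests remain true. So the learner is conservative. If the target $L(\pi)$ is infinite, then eventually $\rho(S)=\pi$ and all tests succeed. Otherwise the target is a singleton, and the output is constant and correct once its word has appeared. $\square$

Over an infinite alphabet, a class-preserving learner is locked by two examples. In [15] this is shown for special patterns coding a restricted satisfiability problem. It holds for all patterns, so Theorem 1(a) can be used once more. The argument is the familiar one of treating variables as new letters (cf. [9], and [7] for related hardness results). The learner for the converse follows Angluin [1].

**Theorem 5.** *Over $\Sigma=\{0,1,2,\dots\}$, the pattern languages have a polynomial-time learner that is consistent, conservative and class-preserving iff $P=NP$.*

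*Proof.* We use the following observation twice. Let $v$ arise from $\pi$ by replacing its variables with distinct letters that occur in neither $\pi$ nor $\tau$. If $v\in L(\tau)$, then turning these letters back into variables shows that $\pi$ arises from $\tau$ by substituting patterns for variables. In particular, $L(\pi)\subseteq L(\tau)$.

Let $M$ be a learner as stated. Form $v$ and $v'$ from $\pi_k$ by replacing its variables with distinct letters, using two disjoint sets of letters outside $\{0,1\}$. Let $L(\tau)$ be the hypothesis on $v\diamond v'$. Each constant of $\tau$ occurs in both words and hence is $0$ or $1$. By the observation, $L(\pi_k)\subseteq L(\tau)$. Being conservative, $M$ keeps this hypothesis on every text for $L(\pi_k)$ that starts with $v\diamond v'$, so the hypothesis is correct. Now (1) with $\sigma_k=v\diamond v'$ decides *CLIQUE* in polynomial time. As *CLIQUE* is *NP*-complete [6], $P=NP$.

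Conversely, assume $P=NP$. Start with the constant pattern $0$ and keep each conjecture while it is consistent. When it fails, choose a longest pattern generating all the data, and among these one with the fewest distinct variables. (Make no conjecture if the empty word has appeared.) A candidate is no longer than the first word seen and takes its constants from that word. So the consistency tests and the choice need only polynomially many *NP* queries.

On a text for $L(\pi)$ there are finitely many candidates, and a refuted one never returns. The learner therefore converges to some $\tau$ with $L(\pi)\subseteq L(\tau)$. If $\tau$ is the initial pattern $0$, it is correct. Otherwise $\pi$ was a candidate when $\tau$ was chosen, so $|\tau|\ge|\pi|$. By the observation, $\pi$ then arises from $\tau$ by replacing variables with single symbols. The lengths are thus equal, so $\tau$ has at most as many distinct variables as $\pi$. The replacement must then be a renaming, and $\tau=\pi$. $\square$

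The new letters are essential to this argument. It does not settle the question in [15] whether Theorem 5 holds for a fixed finite alphabet.
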